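# Markov chain Monte Carlo algorithm for the subcritical random-cluster model on general graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-cluster model has an edge parameter $p=1-e^{-\beta}$ and a cluster weight $q$. For integers $q,d\ge3$, approximating its partition function on graphs of maximum degree $d$ is #BIS-hard when $\beta$ exceeds an explicit value $\beta_c(q,d)$. Polynomial-time algorithms that come close to $\beta_c$ on all such graphs were known only for $q$ large in terms of $d$.

We show that for $q\ge1$ the heat-bath dynamics, started from the empty configuration, converges in polynomial time whenever the equilibrium cluster sizes have a uniform exponential tail and $dp/(1-p)$ is bounded. For $q>2$ we prove this tail bound on every graph of maximum degree $d$ when $\beta\le(1-C_q\frac{\log d}{d})\beta_c$ or $\beta<\frac2d\log\frac q2$. We also prove it for every $\beta<\beta_c$ when the girth is large enough in terms of $q$, $d$ and $\beta$. For the ferromagnetic Potts model, this gives an FPRAS up to a factor $1-o(1)$ of the hardness threshold as $\max\{q,d\}\to\infty$.

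## 1 Problem and Motivation

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and maximum degree at most $d$. Fix $q\ge1$ and $p\in(0,1)$, and write $p=1-e^{-\beta}$ and $w=p/(1-p)=e^\beta-1$. The *random-cluster measure* gives a set $A\subseteq E$ of open edges the probability

$$\pi(A)=\frac{w^{|A|}q^{c(A)}}{\mathcal Z},$$

where $c(A)$ counts the connected components, or *clusters*, of $(V,A)$. We write $C_u$ for the vertex set of the cluster of $u$, and $L=\max_u|C_u|$. For integer $q$, the normalizing constant $\mathcal Z$ is the partition function of the ferromagnetic Potts model, and coloring the clusters uniformly at random gives a Potts sample [19].

In the *mean field* case $G=K_n$ with $q>2$, a giant cluster appears at $p=\lambda_c/n$, where $\lambda_c=\frac{2(q-1)}{q-2}\log(q-1)$ [7]. On $d$-regular graphs of large girth, the transition is at [2]

$$\beta_c(q,d)=\log\frac{q-2}{(q-1)^{1-2/d}-1}.$$

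The two are consistent, since $d\beta_c\to\lambda_c$ as $d\to\infty$.

### 1.1 The heat-bath dynamics

One step of the heat-bath dynamics from a configuration $A$ has two parts:

1. Pick a uniformly random edge $e$.
2. Make $e$ open with probability $p_e(A)$, and closed otherwise. Here $p_e(A)=\frac{w}{w+1}$ if the endpoints of $e$ are connected in $A\setminus e$, and $p_e(A)=\frac w{w+q}$ if they are not.

Blanca [4] gave an $O(n^2\log n)$ bound for the mixing time on $K_n$ when $p$ is below both the critical point and $2/n$. His motivation was the *universality conjecture*, that the behavior on $K_n$ should carry over to other graphs and give a general sampling algorithm. His proof compares the chains started from $\emptyset$ and from $E$ separately with a stationary chain. The comparison from $\emptyset$ rests only on equilibrium properties of the subcritical phase.

This suggests two questions. Do small equilibrium clusters make the chain from $\emptyset$ converge quickly on every graph? And are the clusters small on every graph up to the mean field threshold? We answer the first when $wd$ is bounded, and the second up to a lower-order correction in the threshold.

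## 2 Background and Related Work

### 2.1 Markov chain convergence

Let $P$ be the transition matrix of the heat-bath dynamics. We study

$$t_\emptyset(\varepsilon)=\min\{t:\|P^t(\emptyset,\cdot)-\pi\|_{\rm TV}\le\varepsilon\}.$$

The probability $p_e(A)$ increases with both $A$ and $w$. We can therefore couple several chains by giving them the same edge and the same uniform random number at each step. In this *monotone coupling*, a chain that starts below another, and uses no larger value of $w$, stays below it.

An *FPRAS* estimates $\mathcal Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$. Arithmetic with the parameters is taken to have unit cost.

### 2.2 Previous Work

For $q=2$, the dynamics mixes in polynomial time on all graphs [20]. For $q>2$, its worst-case mixing time on $K_n$ is exponential throughout a window around $\lambda_c/n$ [6, 16]. The initial state therefore matters even below the transition.

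For integers $q\ge3$, approximating $\mathcal Z$ is at least as hard as approximately counting independent sets in bipartite graphs, the problem #BIS [17]. Galanis, Štefankovič, Vigoda and Yang [15] proved this for maximum degree $d\ge3$ and every $\beta>\beta_c(q,d)$. A recent algorithm of Liu and Yin [25] works at all temperatures, in subexponential time.

Whether there is a polynomial-time algorithm for all $\beta<\beta_c$ is open; see [14, Section 1.2]. The algorithms of Coulson et al. [11] and Carlson et al. [8] approach $\beta_c$ when $q=d^{\Omega(1)}$. They do not cover a fixed number of colors, such as $q=3$, as $d$ grows.

More is known on random regular graphs. Blanca and Gheissari [5] proved optimal mixing up to the tree uniqueness threshold, which is below $\beta_c$ for $q>2$. Helmuth, Jenssen and Perkins [22] gave algorithms at all temperatures for large $q$. Galanis and Štefankovič [14] proved convergence from $\emptyset$ to the disordered phase for all $q>2$ and $\beta\le\beta_c$. Their proof uses the randomness of the graph to show that two independent samples disagree on small, nearly tree-like components.

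## 3 Approach and Uniqueness

### 3.1 Results

We call $\pi$ *$\gamma$-subcritical* if

$$\pi(|C_u|\ge k)\le2e^{-\gamma k}\qquad\text{for all }u\in V\text{ and }k\ge1.$$

This is a condition on $\pi$ alone. It involves no boundary conditions or pinned edges.

**Theorem 1.** *For all $q\ge1$, $\gamma>0$ and $D\ge1$ there is a constant $a$ with the following property. If $wd\le D$ and $\pi$ is $\gamma$-subcritical, then $t_\emptyset(\varepsilon)\le(n/\varepsilon)^a$ for all $\varepsilon\in(0,1/2]$. There is an FPRAS for $\mathcal Z$ on these instances.*

**Theorem 2.** *Let $q>2$ be real, let $d\ge3$, and let $G$ have maximum degree at most $d$. Then $\pi$ is $\gamma$-subcritical in each of the following cases.*

*(a) $\beta\le(1-\delta)\beta_c(q,d)$, where $C\frac{\log d}{d}\le\delta<1$. Here $\gamma=c\delta^2$, and $C,c>0$ depend only on $q$.*

*(b) $\beta<\frac2d\log\frac q2$. Here $\gamma>0$ depends only on $q,d,\beta$.*

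*(c) $\beta<\beta_c(q,d)$ and $G$ has girth at least $g$. Here $g$ and $\gamma>0$ depend only on $q,d,\beta$.*

In case (a), $wd$ is bounded in terms of $q$. For fixed $q$ and $\delta$, the exponent in Theorem 1 is thus independent of the degree.

**Corollary 3.** *(a) Fix $\delta\in(0,1)$. For all but finitely many pairs of integers $q,d\ge3$, and each fixed $\beta\le(1-\delta)\beta_c(q,d)$, the ferromagnetic Potts model on graphs of maximum degree $d$ has an FPRAS and a polynomial-time approximate sampler.*

*(b) Fix $q\ge1$ and an infinite, locally finite, vertex-transitive graph. Fix $p$ below the percolation threshold of its free random-cluster measure. Then the conclusions of Theorem 1 hold uniformly over all its finite subgraphs.*

By [15], the factor $1-\delta$ in (a) cannot be replaced by any number greater than $1$ unless #BIS has an FPRAS.

The last theorem concerns the mean field rate $O(m\log m)$. From the empty configuration, this rate holds on all graphs once $d$ is a large multiple of $\log^2n$. It can fail when $d$ is of order $\log n$.

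**Theorem 4.** *(a) For $q>2$ and $\delta\in(0,1)$ there is a constant $C$ such that $t_\emptyset(1/4)\le\lceil2m\log(8m)\rceil$ whenever $d\ge C\log^2n$ and $\beta\le(1-\delta)\beta_c(q,d)$.*

*(b) For every integer $q\ge3$ and every $a>0$, there are $\delta>0$ and $d$-regular instances with $n\to\infty$, $d=\Theta(\log n)$ and $\beta\le(1-\delta)\beta_c(q,d)$, for which $t_\emptyset(1/4)\ge n^a$.*

In particular, the exponent in Theorem 1 must depend on $\gamma$.

### 3.2 Methods

For Theorem 1, we reveal the open edges of a stationary sample at random times. Correlations in the conditional measure are bounded by its expected largest cluster. Since the conditional measures average to $\pi$, an equilibrium tail bound controls them. This gives a weak Poincaré inequality.

The revealing process is that of the field dynamics [9], viewed as a localization scheme [10]. Weak Poincaré inequalities were derived from localization in [12, 23], and used for annealing in [23]. We pass from annealing to the chain itself by monotonicity, as in [14], and by coupling with the stationary distribution, as in [4, 21].

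For Theorem 2, we color each cluster red with probability $1/q$, following [7]. Bencs, Borbényi and Csikvári [2] observed that ignoring cycles outside the red set gives an Ising model whose field changes sign at $\beta_c$. They used this approximation on graphs of large girth; see also [1]. We use the fact that its error is *monotone* in the red set, which gives stochastic domination on every graph.

We rely on three known facts.

**(F1)** For $q\ge1$, a random-cluster measure satisfies the FKG inequality. This holds for arbitrary edge weights, and also when some edges are forced open. The measure increases stochastically with the weights and under adding edges [19].

**(F2)** A ferromagnetic Ising model satisfies the FKG inequality. If all fields are nonnegative, then the magnetization at each vertex is nonnegative and increasing in the couplings (Griffiths' inequalities). It is also concave under a common shift of the fields, as long as they stay nonnegative [18].

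**(F3)** Write $\pi_w$ for the measure with edge weight $w$, and let $M_w(h)=\max_u\mathrm E_{\pi_w}[1-e^{-h|C_u|}]$. Hutchcroft's inequality [24, Proposition 3.1] gives, for $q\ge1$, $h>0$ and integers $k\ge1$,

$$\frac{d\log\pi_w(|C_u|\ge k)}{d\log w}\ \ge\ \frac{1-e^{-hk}-M_w(h)}{2M_w(h)}.$$

### 3.3 Proof of Theorem 1

Write $1_e$ for the indicator that $e$ is open, and $\mu(e)=\mathrm E_\mu1_e$.

**Lemma 5.** *Suppose $wd\le D$. Let $F\subseteq E$, $\theta\in(0,1]$ and $\mu(A)\propto\mathbf 1\{A\supseteq F\}\,\theta^{|A|}\pi(A)$. For every function $f$,*

$$\sum_{e\notin F}\frac{\mathrm{Cov}_\mu(f,1_e)^2}{\mu(e)}\le\big(1+2qD\theta\,\mathrm E_\mu L\big)\,\mathrm{Var}_\mu f.$$

*Proof.* The measure $\mu$ is a random-cluster measure with $F$ forced open and weight $\theta w$ on the other edges. Let $N=|A\setminus F|$, and let $N_u$ count the edges of $A\setminus F$ in the cluster of $u$.

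Fix $e=xy\notin F$. Condition on $e$ being open, on $C_x=U$, and on the edges inside $U$. No edge of $F$ leaves $U$. Hence the edges outside $U$ have the same law as under $\mu$ conditioned on closing every edge of $E\setminus F$ that touches $U$. By (F1), their expected contribution to $N$ is at most $\mathrm E_\mu N$. Therefore

$$\sum_{e'\notin F}\frac{\mathrm{Cov}_\mu(1_e,1_{e'})}{\mu(e)}=\mathrm E_\mu[N\mid e\in A]-\mathrm E_\mu N\le\mathrm E_\mu[N_x\mid e\in A].$$

The two possible conditional probabilities of opening $e$ differ by a factor of at most $q$. So conditioning on $e\in A$ multiplies the probability of each value of $A\setminus e$ by at most $q$. Also $N_x(A\cup e)\le1+N_x(A\setminus e)+N_y(A\setminus e)$, and each $N_u$ is increasing. Thus

$$\mathrm E_\mu[N_x\mid e\in A]\le1+q\,(\mathrm E_\mu N_x+\mathrm E_\mu N_y).$$

An edge $e'\notin F$ is counted by $N_u$ only if it is open and touches the cluster of $u$ in $A\setminus e'$. Given $A\setminus e'$, it is open with probability at most $\theta w$. Summing over $e'$ gives $\mathrm E_\mu N_u\le\theta wd\,\mathrm E_\mu|C_u|\le\theta D\,\mathrm E_\mu L$.

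The matrix $\mathrm{Cov}_\mu(1_e,1_{e'})/\mu(e)$ is nonnegative by (F1), and we have shown that its row sums are at most $\Lambda=1+2qD\theta\,\mathrm E_\mu L$. It is similar to the Gram matrix of the functions $(1_e-\mu(e))/\sqrt{\mu(e)}$ in $L^2(\mu)$. That Gram matrix therefore has norm at most $\Lambda$, which is the claim. ∎

Define

$$\mathcal E(f)=\sum_A\pi(A)\sum_{e\in A}\big(f(A)-f(A\setminus e)\big)^2,\qquad K=\frac{4qD}{\gamma}.$$

**Lemma 6.** *Under the hypotheses of Theorem 1, every $f$ with values in $[0,1]$ satisfies*

$$\mathcal E(f)\ge\left(\frac{\mathrm{Var}_\pi f}{3ne^K}\right)^{e^K}.$$

*Proof.* Assume that $f$ is not constant. Integrating the tail bound gives $\mathrm E_\pi e^{\gamma|C_u|/2}\le3$, so $\mathrm E_\pi e^{\gamma L/2}\le3n$.

Draw $A\sim\pi$ and give each edge an independent uniform time in $[0,1]$. Let $F_t$ consist of the edges of $A$ whose time is at most $t$. For $t<1$, the law $\mu_t$ of $A$ given $(F_s)_{s\le t}$ is the measure of Lemma 5 with $F=F_t$ and $\theta=1-t$. Put

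$$R_t=\mathrm{Var}_{\mu_t}f,\qquad L_t=\mathrm E_{\mu_t}L,\qquad v(t)=\mathrm ER_t>0.$$

An edge $e\notin F_t$ is revealed at rate $\mu_t(e)/(1-t)$. When this happens, the martingale $\mathrm E_{\mu_t}f$ jumps by $\mathrm{Cov}_{\mu_t}(f,1_e)/\mu_t(e)$. Between jumps it is smooth. Computing its quadratic variation and applying Lemma 5,

$$-v'(t)=\frac1{1-t}\,\mathrm E\sum_{e\notin F_t}\frac{\mathrm{Cov}_{\mu_t}(f,1_e)^2}{\mu_t(e)}\le\frac{v(t)}{1-t}+2qD\,\mathrm E[R_tL_t].\tag{1}$$

Apply Jensen's inequality to the probability measure with density $R_t/v(t)$. Since $R_t\le1$ and $\mathrm Ee^{\gamma L_t/2}\le\mathrm E_\pi e^{\gamma L/2}$,

$$\exp\left(\frac{\gamma\,\mathrm E[R_tL_t]}{2v(t)}\right)\le\frac{\mathrm E[R_te^{\gamma L_t/2}]}{v(t)}\le\frac{3n}{v(t)}.$$

So (1) gives $-v'/v\le\frac1{1-t}+K\log\frac{3n}{v}$. For $y(t)=\log\fr{3n(1-t)}{v(t)}$, this reads

$$y'(t)\le K\Big(y(t)+\log\frac1{1-t}\Big).$$

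We have $y(0)>0$ and $\int_0^1\log\frac1{1-t}\,dt=1$. By Grönwall's inequality, $y(t)\le e^K(y(0)+K)$. As $v(0)=\mathrm{Var}_\pi f$, we obtain

$$\frac{v(t)}{1-t}\ge3n\left(\frac{\mathrm{Var}_\pi f}{3ne^K}\right)^{e^K}.$$

Finally, the conditional mean minimizes the mean square error, so

$$v(t)\le\mathrm E\big(f(A)-f(F_t)\big)^2=(1-t)\,\mathcal E(f)+O_G\big((1-t)^2\big).$$

Let $t\to1$. ∎

*Proof of Theorem 1.* The operator $P$ is an average of orthogonal projections in $L^2(\pi)$, so $P^2\preceq P$. Also $1-p_e(A)\ge1/(1+D)$. Hence

$$\mathrm{Var}_\pi f-\mathrm{Var}_\pi(Pf)\ge\langle f,(I-P)f\rangle_\pi\ge\frac{\mathcal E(f)}{m(1+D)}.$$

Let $\eta\in(0,1)$ and

$$T=\Big\lceil m(1+D)\big(3ne^K/\eta^2\big)^{e^K}\Big\rceil.$$

Suppose $f$ takes values in $[0,1]$. By Lemma 6, the variance of $P^tf$ drops by at least $1/T$ per step while it exceeds $\eta^2$. Therefore

$$\mathrm{Var}_\pi(P^Tf)\le\eta^2.\tag{2}$$

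Let $r=\lceil Dn\rceil$. Write $\pi_j,P_j,\mathcal Z_j$ for the measure, dynamics and partition function with edge weight $w_j=jw/r$. The measure $\pi_0$ is concentrated on $\emptyset$. By (F1), every $\pi_j$ is $\gamma$-subcritical, so (2) holds for $P_1,\dots,P_r$.

Since $\frac{d}{dw}\log\mathcal Z=\mathrm E_\pi|A|/w\le m$, we have

$$\frac{\pi_{j-1}(A)}{\pi_j(A)}\le\frac{\mathcal Z_j}{\mathcal Z_{j-1}}\le e^{mw/r}\le2.$$

Apply (2) to $f=\pi_{j-1}/(2\pi_j)$. By reversibility and Cauchy–Schwarz, $\|\pi_{j-1}P_j^T-\pi_j\|_{\rm TV}\le\eta$. Let $Y_t$ start from $\emptyset$ and make $T$ steps of each of $P_1,\dots,P_r$ in turn. Then the law of $Y_{rT}$ is within $r\eta$ of $\pi$.

Now run $X_t$ from $\emptyset$ and $Z_t$ from $\pi$, both with transition matrix $P$. In the monotone coupling, $Y_t\subseteq X_t\subseteq Z_t$. Thus

$$\Pr[X_{rT}\ne Z_{rT}]\le\mathrm E|Z_{rT}|-\mathrm E|Y_{rT}|\le mr\eta.$$

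Taking $\eta=\varepsilon/(mr)$ gives $t_\emptyset(\varepsilon)\le rT\le(n/\varepsilon)^a$.

For the FPRAS, we have $\mathcal Z_0=q^n$ and

$$\mathcal Z_{j-1}/\mathcal Z_j=\mathrm E_{\pi_j}\big[(w_{j-1}/w_j)^{|A|}\big]\ge1/2,$$

with $0^0=1$. Each ratio is the mean of a $[0,1]$-valued variable. Polynomially many approximate samples estimate it within a factor $1\pm\varepsilon/(4r)$, with failure probability at most $1/(4r)$. Multiplying these estimates completes the proof. ∎

### 3.4 Proof of Theorem 2

We first turn a bound at a single scale into an exponential tail. The argument is an iteration of the kind used by Menshikov [26] and Hutchcroft [24].

**Lemma 7.** *Let $q\ge1$ and $h>0$. If $M_w(h)\le\alpha\le1/8$, then the measure with edge weight $we^{-20\alpha}$ is $c\alpha h$-subcritical, where $c>0$ is an absolute constant.*

*Proof.* Markov's inequality gives $\pi_w(|C_u|\ge1/h)\le2\alpha$. The quantity $M_w(h)$ increases with $w$, and $1-e^{-1}-\frac18\ge\frac12$. Integrating (F3) therefore gives

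$$\pi_{we^{-t}}(|C_u|\ge1/h)\le2\alpha e^{-t/(4\alpha)}\qquad(t\ge0).\tag{3}$$

This holds for any $w,h,\alpha$ satisfying the hypothesis, and we use it three times.

First, split according to whether $h|C_u|<1$, and use $x\le2(1-e^{-x})$ on $[0,1]$:

$$M_{we^{-9\alpha}}(h/8)\le\frac\alpha4+2\alpha e^{-9/4}\le\frac\alpha2.$$

Iterating, the weight $w_1=we^{-18\alpha}$ satisfies $M_{w_1}(8^{-j}h)\le2^{-j}\alpha$ for all $j\ge0$.

Next, let $w_2=w_1e^{-\alpha}$. By (3), $\pi_{w_2}(|C_u|\ge8^j/h)\le\exp(-2^j/4)$ for all $j$. Hence $\mathrm E_{\pi_{w_2}}|C_u|\le K_0/h$ for an absolute constant $K_0$.

Finally, $M_{w_2}(1/k)\le K_0/(hk)$, which is at most $1/8$ when $k\ge8K_0/h$. For these $k$, (3) gives

$$\pi_{w_2e^{-\alpha}}(|C_u|\ge k)\le\exp\Big(-\frac{\alpha hk}{4K_0}\Big).$$

For smaller $k$, twice the right-hand side exceeds $1$. ∎

**Comparison with an Ising model.** Let $q>2$, and put

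$$Q=q-1,\qquad B=1+w,\qquad b=1+\frac wQ,\qquad J=\log(Bb),\qquad H=\log Q-\frac d2\log\frac Bb.$$

Direct calculation shows that $H=0$ exactly when $\beta=\beta_c$. The derivative of $\log(B/b)$ with respect to $\beta$ is $(Q-1)/(Q+w)$. This is decreasing, at most $1$, and equal to $1-Q^{2/d-1}\ge1-Q^{-1/3}$ at $\beta_c$. It follows that

$$\frac2d\log Q\le\beta_c\le\frac2d\cdot\frac{\log Q}{1-Q^{-1/3}},\tag{4}$$

and, for $\beta\le\beta_c$,

$$H\ge\Big(1-\frac\beta{\beta_c}\Big)(1-Q^{-1/3})\log Q.\tag{5}$$

Let $e(S)$ be the number of edges inside $S\subseteq V$, and let $S_u$ be the indicator of $u\in S$. Define

$$\rho_h(S)\propto(e^h/Q)^{|S|}B^{e(S)}b^{e(V\setminus S)},\qquad s_u(h)=\rho_h(u\in S),\qquad\Delta(h)=\max_us_u(h)-\frac1q.$$

In the spins $\sigma_u=1-2S_u$, this is an Ising model with coupling $J/4$. Its field at $u$ is

$$\frac12\Big(\log Q-h-\frac{\deg u}2\log\frac Bb\Big)\ \ge\ \frac{H-h}2.$$

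By (F2), $s_u$ is convex and at most $1/2$ on $[0,H]$.

**Lemma 8.** *For every graph and every $h\ge0$, we have $s_u(h)\ge1/q$ for all $u$, and*

$$M_w(h)\le\frac{q^2}Q\,\Delta(h).$$

*Proof.* Join a new vertex to all of $V$ by edges of weight $e^h-1$. The marginal on $E$ of the resulting random-cluster measure is

$$\pi^h(A)\propto w^{|A|}\prod_C\big(Q+e^{h|C|}\big),$$

where the product is over the clusters of $(V,A)$. By (F1), $\pi^h$ dominates $\pi$.

Draw $A\sim\pi^h$, and independently color each cluster $C$ red with probability $e^{h|C|}/(Q+e^{h|C|})$. The set $S$ of red vertices has law

$$\nu(S)\propto e^{h|S|}B^{e(S)}\sum_{A'}w^{|A'|}Q^{c(A')}.$$

Here $A'$ ranges over the edge sets of $G[V\setminus S]$, and $c(A')$ counts clusters in $V\setminus S$.

We have $c(A')=|V\setminus S|-|A'|+\mathrm{cyc}(A')$, where $\mathrm{cyc}$ is the dimension of the cycle space. Hence

$$\nu(S)\propto\rho_h(S)\,\Gamma(S),\qquad\Gamma(S)=\mathrm E\,Q^{\mathrm{cyc}(\zeta[V\setminus S])},$$

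where $\zeta$ is bond percolation on $G$ with parameter $w/(w+Q)$.

Deleting vertices cannot increase $\mathrm{cyc}$, and $Q>1$, so $\Gamma$ is decreasing. The FKG inequality for $\rho_h$ gives $\nu(u\in S)\le s_u(h)$. Writing $x=h|C_u|$, we get

$$s_u(h)-\frac1q\ \ge\ \mathrm E_{\pi^h}\frac{Q(e^x-1)}{q(Q+e^x)}\ \ge\ \frac Q{q^2}\,\mathrm E_{\pi^h}[1-e^{-x}]\ \ge\ \frac Q{q^2}\,\mathrm E_\pi[1-e^{-x}].\qquad∎$$

*Proof of Theorem 2(a).* All constants depend only on $q$. By increasing $C$, we may assume that $d$ is large. We derive an approximate mean field inequality for $\Delta$ and exclude its larger solutions by continuity, in the spirit of [3].

*Step 1: the mean field inequality.* Let $\beta\le\beta_c$ and $\tau=\frac12-\frac1q$. Since $e^{\beta_c}-1=\lambda_c/d+O(d^{-2})$,

$$dJ\le\frac{dwq}Q\le\frac{\log Q}\tau+O(1/d).\tag{6}$$

Take $h\ge0$ and $\eta>0$ with $h+\eta\le H$. Let $\ell(x)=1/(1+e^{-x})$. Conditioning on the other vertices shows that $s_u(h)=\mathrm E_{\rho_h}\ell(X_u)$, where

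$$X_u=h-\log Q+\sum_{x\sim u}(JS_x-\log b).$$

Bernoulli's inequality gives $b^Q\ge B$, that is, $\log b\ge J/q$. Since $\Delta(h)\ge0$,

$$\mathrm EX_u\le h-\log Q+dJ\Delta(h).$$

All covariances under $\rho_h$ are nonnegative. By convexity and Lemma 8,

$$\sum_y\mathrm{Cov}(S_x,S_y)=s_x'(h)\le\frac{s_x(h+\eta)-s_x(h)}\eta\le\frac{\Delta(h+\eta)}\eta.$$

So $\mathrm{Var}X_u\le J^2d\,\Delta(h+\eta)/\eta$.

Define

$$\Phi(x)=\frac1q+x-\ell\big((x/\tau-1)\log Q\big),\qquad x\in[0,\tau].$$

Choose $u$ attaining $\Delta(h)$, and expand $\ell$ about $\mathrm EX_u$. Using $0\le\ell'\le1$, $|\ell''|\le1$ and (6), we obtain

$$\Phi(\Delta(h))\le C_1\Big(h+\frac1d+\frac{\Delta(h+\eta)}{d\eta}\Big).\tag{7}$$

The function $\Phi$ is strictly concave and vanishes at $0$ and $\tau$. Thus $c_1=\Phi(\tau/2)/(\tau/2)$ is positive, and $\Phi(x)\ge c_1x$ on $[0,\tau/2]$.

*Step 2: continuity.* Fix $\eta=4C_1/(c_1d)$ and $r=\lceil\log d\rceil$. Assume that

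$$H\ge(r+1)\eta,\tag{8}$$

and let $0\le h\le r\eta$. The last term of (7) contributes $c_1\Delta(h+\eta)/4\le c_1\tau/4=\Phi(\tau/2)/2$. The other terms tend to zero as $d\to\infty$. So for large $d$, (7) rules out $\Delta(h)=\tau/2$.

Decreasing $w$ increases $H$, so this value is also ruled out at every smaller edge weight. At $w=0$ we have $\Delta(h)\le h<\tau/2$. Since $\Delta(h)$ is continuous in $w$, we conclude that $\Delta(h)<\tau/2$.

*Step 3: iteration.* Inequality (7) now becomes

$$\Delta(h)\le C_2\Big(h+\frac1d\Big)+\frac14\Delta(h+\eta).$$

Applying it at $h=\eta,2\eta,\dots,r\eta$ gives

$$\Delta(\eta)\le C_2\sum_{i=1}^r4^{1-i}\Big(i\eta+\frac1d\Big)+4^{-r}=O(\eta).$$

By Lemma 8, $M_w(\eta)\le C_3\eta$. The ratio $M_w(h)/h$ is nonincreasing in $h$. Hence, under (8),

$$M_w(h)\le C_3h\qquad\text{for all }h\ge\eta.\tag{9}$$

Now let $\beta\le(1-\delta)\beta_c$. Put $\beta'=(1-\delta/2)\beta_c$, $w'=e^{\beta'}-1$, $\alpha=\delta/40$ and $h=\alpha/C_3$. If $C$ is large enough, then $h\ge\eta$, and (8) holds at $\beta'$ by (5). So (9) gives $M_{w'}(h)\le\alpha$. Moreover,

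$$\frac w{w'}\le\frac\beta{\beta'}\le1-\frac\delta2\le e^{-20\alpha}.$$

By Lemma 7 and (F1), $\pi$ is $c\delta^2$-subcritical. ∎

*Proof of Theorem 2(b).* Let $U\ni u$ have $k$ vertices, and let $\partial U$ be the number of edges leaving it. Write $R_t(U)$ for the probability that percolation with parameter $t$ on $G[U]$ is connected.

The configurations in which every vertex of $U$ is isolated show that $\mathcal Z_G\ge q^k\mathcal Z_{G-U}$. Since $2e(U)+\partial U\le dk$,

$$\pi(C_u=U)=qB^{e(U)}R_p(U)\frac{\mathcal Z_{G-U}}{\mathcal Z_G}\le q^{1-k}B^{dk/2}B^{-\partial U/2}R_p(U).$$

Choose $t=1-B^{-1/2}$, so that $t\le p\le2t$. If each open edge is retained with probability $t/p$, a given spanning tree survives with probability at least $2^{-k}$. Thus $R_p(U)\le2^kR_t(U)$.

The quantity $R_t(U)(1-t)^{\partial U}$ is the probability that $U$ is the cluster of $u$ in percolation with parameter $t$. These probabilities sum to at most $1$, so

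$$\pi(|C_u|=k)\le q\big(2e^{\beta d/2}/q\big)^k.$$

The base is less than $1$ by hypothesis. Summing gives an exponential tail, and its prefactor can be reduced to $2$ by decreasing the rate. ∎

*Proof of Theorem 2(c).* We claim that for every $\beta<\beta_c$ and $\alpha>0$, there are $h>0$ and $g$ such that $M_w(h)\le\alpha$ whenever the girth is at least $g$. This suffices. Indeed, apply the claim at some $\beta'\in(\beta,\beta_c)$, with $\alpha\le1/8$ so small that $w\le w'e^{-20\alpha}$, and use Lemma 7.

Let $0\le h\le H$, and suppose that the girth exceeds $2r+1$. The ball of radius $r$ about $u$ then induces a tree. Remove all Ising couplings outside this tree, keeping the fields. By (F2), this can only increase $s_u(h)$.

Each removed coupling leaves a factor $z_0=\sqrt{B/b}$ in the odds that each of its endpoints is red. In the tree, a vertex whose odds within its own subtree are $R$ multiplies the odds of its parent by

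$$\psi(R)=\frac{BR+1}{R+b}.$$

The function $\psi$ is increasing, and $\psi(1/Q)=1$. So the sequence $z_{j+1}=\psi(e^hz_j^{d-1}/Q)$ stays at least $1$. By induction from depth $r$ to the root,

$$\frac{s_u(h)}{1-s_u(h)}\le\frac{e^hz_r^d}Q.\tag{10}$$

Consider $h=0$. With $\xi=(Bb)^{-1/2}$ and $x_j=\log(z_0/z_j)$, the recursion becomes

$$x_0=0,\qquad x_{j+1}=\varphi\big(H+(d-1)x_j\big),\qquad\varphi(t)=\log\frac{e^t+\xi}{\xi e^t+1}.$$

On $[0,\infty)$, this map is increasing and concave, and it is positive at $0$ because $H>0$. It therefore has at most one fixed point there. The point $\log z_0$ is fixed, so $x_j\uparrow\log z_0$ and $z_j\to1$.

Choosing $r$ large and then $h$ small makes the right side of (10) arbitrarily close to $1/Q$. Then $\Delta(h)$ is arbitrarily small, and Lemma 8 proves the claim. ∎

### 3.5 Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* (a) By (4), there is $q_0(\delta)$ such that $(1-\delta)\beta_c<\frac2d\log\frac q2$ for all $q\ge q_0$ and $d\ge3$. Theorem 2(b) covers these pairs. For each of the finitely many smaller $q$, Theorem 2(a) covers all but finitely many $d$. Apply Theorem 1.

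(b) Choose $w'>w$ still below the percolation threshold, and $0<\alpha\le1/8$ with $w\le w'e^{-20\alpha}$. At $w'$, the free measure has only finite clusters. By transitivity, there is $h>0$ with $\mathrm E[1-e^{-h|C_u|}]\le\alpha$ for every $u$. The free measure dominates the measure on each finite subgraph, so Lemma 7 and Theorem 1 apply uniformly. ∎

*Proof of Theorem 4(a).* We use the coupling argument of [4]. Let $X_t$ start from $\emptyset$, let $Z_t\supseteq X_t$ be stationary, and put $N_t=|Z_t\setminus X_t|$. Then

$$\mathrm E[N_{t+1}-N_t\mid X_t,Z_t]=\frac1m\Big(\sum_e\big(p_e(Z_t)-p_e(X_t)\big)-N_t\Big).$$

Each summand is at most $p$. It vanishes unless $e$ has both ends in a cluster of $Z_t$ that contains a disagreement. There are at most $N_t$ such clusters, so the sum is at most $pN_tL(Z_t)^2/2$. This is at most $N_t/2$ when $L(Z_t)\le p^{-1/2}$, and the sum is always at most $m$. It follows that

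$$\mathrm EN_t\le me^{-t/(2m)}+2m\,\pi\big(L>p^{-1/2}\big).$$

For large $C$, Theorem 2(a) applies with $\gamma=c\delta^2$, and the last term is at most $4mne^{-\gamma/\sqrt p}$. By (4), $p=O_q(1/d)$, so this term is at most $1/8$ when $C$ is large enough. The first term is at most $1/8$ for $t\ge2m\log(8m)$. ∎

*Proof of Theorem 4(b).* Let $\pi_*$ be the measure on $K_k$ with edge weight $\lambda_c/k$. In the associated Potts model, the color proportions $(y_i)$ satisfy a large deviation principle with speed $k$. The rate function vanishes exactly at the uniform vector and at the permutations of one nonuniform vector [13]. Given the colors, the monochromatic edges are open independently with probability $p$.

Hence $|A|/k$ is exponentially concentrated near the two corresponding values $x_0<x_1$ of $\frac{\lambda_c}2\sum_iy_i^2$. Every fixed neighborhood of either value has probability $e^{-o(k)}$. With $j=\lceil(x_0+x_1)k/2\rceil$, there is $\kappa=\kappa(q)>0$ such that $\pi_*(|A|=j)\le e^{-\kappa k}$ for large $k$.

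Fix $\epsilon>0$ and multiply the edge weight by $e^{-\epsilon}$. The new measure is $\pi'(A)=\pi_*(A)e^{-\epsilon|A|}/N$, where $2e^{-\epsilon j}\le N\le1$ for large $k$. Consequently,

$$e^{-2\epsilon x_1k}\le\pi'(|A|\ge j)\le\frac12,\qquad\pi'(|A|=j)\le\frac12e^{-\kappa k}.$$

Let $G$ consist of $R=\lceil e^{3\epsilon x_1k}\rceil$ disjoint copies of $K_k$ with this edge weight. Then $n=Rk$ and $d=k-1=\Theta(\log n)$. Also $\beta/\beta_c(q,d)\to e^{-\epsilon}<1$. At stationarity, some copy has at least $j$ open edges with probability tending to $1$.

Fix one copy, and start a chain from $\pi$ conditioned on this copy having fewer than $j$ open edges. Its law is at most $2\pi$ at all times. Edge counts change by at most one per step, so the copy reaches $j$ edges within $t$ steps with probability at most $te^{-\kappa k}$. By the monotone coupling, the same bound holds from $\emptyset$.

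A union bound over the copies gives $t_\emptyset(1/4)\ge e^{\kappa k}/(2R)$ for large $k$. This exceeds $n^a$ when $\epsilon$ is small enough. ∎

## 4 Contributions

An exponential tail for the equilibrium clusters, together with a bound on $wd$, makes the random-cluster model tractable on any graph. The sampler is the heat-bath dynamics started from the empty configuration. It succeeds even in the part of the subcritical phase where worst-case mixing is exponentially slow.

For $q>2$, this tail bound holds on all graphs of maximum degree $d$ up to $(1-O_q(\log d/d))\beta_c$, however many short cycles they have. With the hardness theorem of [15], this locates the computational threshold of the ferromagnetic Potts model asymptotically as $\max\{q,d\}\to\infty$, assuming that #BIS has no FPRAS.

Two questions remain open. For fixed $q$ and $d$, we reach every $\beta<\beta_c$ only under a girth condition, and we do not know whether that condition can be removed. Also, our exponent in Theorem 1 grows exponentially in $qD/\gamma$. Theorem 4(b) shows that it must be unbounded, but not that it must grow this fast.
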